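\documentclass[final]{siamltex}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\hJ}{\hat J}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dist}{\operatorname{dist}}

\title{A quantitative Sard theorem and the complexity of multi-level ADMM for a class of semilinear elliptic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a nonconvex control problem for a semilinear elliptic equation with box constraints on the control. We assume that the data are smooth inside the domain and that both bounds are nonzero. We also impose a pointwise nondegeneracy condition, which holds automatically when the regularization parameter $\alpha>0$ is small. For every $\delta>0$, we prove that the costs of all $\gamma$-stationary controls can be covered by $O(\gamma^{-\delta})$ intervals of length $\gamma$. No second-order condition, strict complementarity or Kurdyka--\L ojasiewicz inequality is assumed. It follows that a multi-level ADMM with unit step length, a large penalty parameter and errors $O(1/k)$ reduces the best squared KKT residual at the rate $O(k^{-2+\delta})$, where the usual analysis gives $o(1/k)$. The exponent $2$ cannot be increased. If the errors merely tend to zero, the residuals still tend to zero and the costs converge.
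\end{abstract}

\begin{keywords}
PDE-constrained optimization, ADMM, multi-level, iteration complexity, Sard theorem, unique continuation
\end{keywords}

\begin{AMS}
49M25, 49K20, 90C26, 14P10, 35B60
\end{AMS}

\section{Introduction}
Our subject is the following control problem for a semilinear elliptic equation:
\begin{equation}\tag{P}\label{P}
\begin{aligned}
\min_{y,u}\ \ &J(y,u)=\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2\\
{\rm s.t.}\ \ &Ly+d(y)=u+y_r\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\
&u\in U_{ad}=\{v\in L^2(\Omega): a\le v\le b\text{ a.e.}\}.
\end{aligned}
\end{equation}
Here $\Omega\subset\R^n$, $n=2,3$, is a bounded connected Lipschitz domain and $\|\cdot\|$ is the $L^2(\Omega)$ norm. The data satisfy $\alpha>0$, $-\infty<a<b<\infty$ and $y_d,y_r\in L^2(\Omega)$, and $d\in C^\infty(\R)$ is nondecreasing. The operator $Ly=-\sum_{i,j}(a_{ij}y_{x_i})_{x_j}+c_0y$ is uniformly elliptic, with bounded coefficients $a_{ij}=a_{ji}$ and $c_0\ge0$.

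Each $u\in L^2(\Omega)$ has a state $y(u)$ and an adjoint state $p(u)\in H_0^1(\Omega)$, which solves $Lp+d'(y)p=y_d-y$. Both depend smoothly on $u$ as elements of $C(\bar\Omega)$, and they are bounded and Lipschitz on bounded sets; see \cite[Ch.~4]{Tr}. The reduced cost $\hJ(u)=J(y(u),u)$ has gradient $\alpha u-p(u)$. For $u\in U_{ad}$ let $N(u)$ be the normal cone of $U_{ad}$, and put
\[
\res(u)=\dist\big(0,\nabla\hJ(u)+N(u)\big).
\]
We call $u$ \emph{$\gamma$-stationary} if $\res(u)\le\gamma$, and \emph{stationary} if $\res(u)=0$.

For $d=0$, Chen, Song, Chen and Yu \cite{CSCY} formulated the alternating direction method of multipliers (ADMM) in function space and refined the mesh from one iteration to the next. They obtained convergence, and the rate $o(1/k)$ for the best squared KKT residual, when the mesh sizes and solver tolerances are summable. Because the mesh keeps changing, such a method has to be analysed through properties of the continuous problem. For $d=0$ convexity is available. We ask what can replace it when the state equation is nonlinear.

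Descent arguments for nonconvex splitting methods \cite{HLR,LP} show that the squared residuals are summable. This gives $o(1/k)$ again, or about $\epsilon^{-2}$ iterations for an $\epsilon$-stationary point. The exponent is optimal for general functions with Lipschitz gradient \cite{CDHS,CGT}, and we know of no better one for ADMM or projected gradients on (\ref{P}) without a growth condition. The Kurdyka--\L ojasiewicz (KL) inequality gives more in finite dimensions \cite{ABS,Jo,LP}, but its constants depend on the mesh. Simon's inequality in function space \cite{Si} requires analyticity, which the projection onto $U_{ad}$ destroys.

We use a different property: nearly stationary controls have very few different costs. For smooth functions of finitely many variables this is Yomdin's quantitative Sard theorem \cite{Y83}. Yomdin also observed that good semialgebraic approximation can replace smoothness \cite{Y05}. A Sard theorem for finite selections of smooth functions is proved in \cite{BDD}. These results do not directly cover (\ref{P}). Its optimality system has a kink at every point of $\Omega$, and the finite-dimensional reduction of that system is in general only Lipschitz.

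\begin{assumption}\label{ass}
{\rm(i)} The functions $a_{ij},c_0,y_d,y_r$ belong to $C^\infty(\Omega)$, and $ab\ne0$.

{\rm(ii)} No stationary control, with state $y$ and adjoint state $p$, admits a point $x\in\Omega$ at which
\[
p(x)\in\{\alpha a,\alpha b\},\qquad \nabla p(x)=0,\qquad 1+p(x)d''(y(x))=0
\]
all hold.
\end{assumption}

No smoothness up to the boundary is required. Part (ii) holds whenever
\[
\alpha\max\{|a|,|b|\}\max_{|s|\le M_y}|d''(s)|<1,
\]
where the bound $M_y$ for the feasible states is independent of $\alpha$ and $y_d$. It holds for all $\alpha$ if $d$ is convex and $a>0$. Stationary controls need not be isolated, and the set where $p\in\{\alpha a,\alpha b\}$ may have positive measure.

The main contribution is Theorem~\ref{sard}. Under Assumption~\ref{ass}, for every $\delta>0$, the set $\{\hJ(u):\res(u)\le\gamma\}$ is covered by $O(\gamma^{-\delta})$ intervals of length $\gamma$. Theorem~\ref{rate} applies this to multi-level ADMM with unit step length and a large penalty parameter. If the errors are $O(1/k)$, then $O(\epsilon^{-1-\delta})$ iterations produce an $\epsilon$-stationary control. For convergence of the residuals, the errors need only tend to zero.

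The proof has two main steps. Unique continuation shows that strict complementarity can fail badly only in a few small clusters of nearly stationary controls. Elsewhere, a bounded number of Newton steps for the long-range part of the optimality system gives an accurate piecewise polynomial model with few pieces.

Section~2 states the algorithm and Section~3 proves the two theorems. Section~4 shows that the exponent is optimal, and Section~5 lists what remains open.

\section{A multi-level ADMM algorithm}
\subsection{The algorithm}
Let $P(s)=\min\{b,\max\{a,s\}\}$, applied pointwise. On the set $\{u:\dist(u,U_{ad})\le1\}$, let $\Lambda_J$ be a Lipschitz constant of $\nabla\hJ$ and let $G_J=1+\sup\|\nabla\hJ\|$. Put $\sigma_0=\max\{100\Lambda_J,2G_J\}$. The updates below have the same order as in \cite{CSCY}.

\begin{algorithm}[H]
\caption{Inexact ADMM for (\ref{P})}\label{alg}
\begin{algorithmic}
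\STATE \textbf{Input:} $z^0\in U_{ad}$, $\lambda^0=0$, $\sigma\ge\sigma_0$ and tolerances $\epsilon_k\in[0,1]$. For $k=0,1,\dots$:
\STATE \textbf{Step 1} Find $u^{k+1}$ with $\|u^{k+1}-z^k\|\le1$ for which
\[
e^{k+1}:=\nabla\hJ(u^{k+1})+\lambda^k+\sigma(u^{k+1}-z^k)\quad\text{has norm at most }\epsilon_{k+1}.
\]
\STATE \textbf{Step 2} Set $z^{k+1}=P(u^{k+1}+\lambda^k/\sigma)$.
\STATE \textbf{Step 3} Set $\lambda^{k+1}=\lambda^k+\sigma(u^{k+1}-z^{k+1})$.
\end{algorithmic}
\end{algorithm}

The point projected in Step~2 equals $z^k-(\nabla\hJ(u^{k+1})-e^{k+1})/\sigma$, so $\|\lambda^k\|\le G_J$ for all $k$. Hence $u\mapsto z^k-(\nabla\hJ(u)+\lambda^k)/\sigma$ is a contraction of the unit ball about $z^k$. Its fixed point minimizes the augmented Lagrangian on that ball, and Step~1 can always be carried out. Accuracy is measured by the squared KKT residual
\[
R_k=\|\nabla\hJ(u^k)+\lambda^k\|^2+\dist^2\big(\lambda^k,N(z^k)\big)+\|u^k-z^k\|^2 .
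\]

\subsection{Discretization of the subproblems}\label{fe}
For this subsection let $\Omega$ be a convex polytope and let the $a_{ij}$ be Lipschitz on $\bar\Omega$. Take nested quasi-uniform triangulations of sizes $h_k$, with $h_1$ small. In iteration $k$ use piecewise constants for $u,z,\lambda$, and continuous piecewise linear Galerkin approximations for $y,p$. If $z^0$ is piecewise constant on the first mesh, Steps~2 and~3 are exact and elementwise. The discrete gradient differs from $\nabla\hJ$ by $O(h_k)$ on bounded sets, by standard estimates \cite{ACT,CM}. Solving the discrete $u$-subproblem with residual $\zeta_k$ therefore realizes Algorithm~\ref{alg} with
\[
\epsilon_k=\zeta_k+Ch_k ,
\]
provided this number is at most $1$. This is the multi-level ADMM.

\section{Convergence analysis}
Assumption~\ref{ass} is in force throughout this section. Unless stated otherwise, $C,c$ and $A,A_1,\dots$ are positive constants that depend only on the problem. We use standard elliptic estimates \cite{GT} freely. In particular, $S=L^{-1}$ maps $L^{7/4}(\Omega)$ boundedly into a space of H\"older continuous functions vanishing on $\partial\Omega$.

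\subsection{Reduction to finitely many variables}
Let $M_0$ bound $|y(u)|$ and $|p(u)|$ for $u\in U_{ad}$. Up to and including Theorem~\ref{sard}, only feasible controls occur. For that part we may change $d$ outside $[-M_0-1,M_0+1]$ so that $d'\ge0$ has compact support. Let $\vartheta$ be smooth, nondecreasing, equal to the identity on this interval, and such that $\vartheta'$ has compact support. For $w=(y,p)$ define
\[
f(w)=\big(P(p/\alpha)+y_r-d(y),\ y_d-y-d'(y)\vartheta(p)\big).
\]
Let $X=L^\infty(\Omega)^2$ and $Y=L^2(\Omega)^2$. Let $\Lambda$ be $|\Omega|^{1/2}$ times a pointwise Lipschitz constant of $f$ that remains valid when $P$ is replaced by any $1$-Lipschitz function.

We make a Lyapunov--Schmidt reduction, as in \cite{Si}. Let $V\cong\R^m$ consist of the pairs formed from the span of finitely many Dirichlet eigenfunctions of $L$, with the $L^2$ norm $|\cdot|$. Let $\Pi$ be the orthogonal projection onto $V$. Since $S:Y\to X$ is compact, we can fix $V$ so that $B=S(I-\Pi)$ satisfies $\Lambda\|B\|_{Y\to X}\le1/8$. For $\xi\in V$ define $w_\xi=(y_\xi,p_\xi)$, $u_\xi$ and $g(\xi)$ by
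\[
w_\xi=\xi+Bf(w_\xi),\qquad u_\xi=P(p_\xi/\alpha),\qquad g(\xi)=L\xi-\Pi f(w_\xi).
\]
These maps are Lipschitz into $X$, $L^2(\Omega)$ and $V$, respectively, and
\begin{equation}\label{sys}
Lw_\xi-f(w_\xi)=g(\xi),\qquad \Pi w_\xi=\xi .
\end{equation}
Write $\Sigma_\gamma=\{\xi\in V:|g(\xi)|\le\gamma\}$.

\begin{lemma}\label{red}
{\rm(i)} If $\res(u)\le\gamma$, then $\|u-u_\xi\|\le C\gamma$ for some $\xi\in\Sigma_{C\gamma}$.

{\rm(ii)} We have $\|w_\xi-(y(u_\xi),p(u_\xi))\|_X+\res(u_\xi)\le C|g(\xi)|$. In particular, $\Sigma_1$ is compact.

{\rm(iii)} If $u,u'$ are $\gamma$-stationary, then $|\hJ(u)-\hJ(u')|\le\gamma\|u-u'\|+C\|u-u'\|^2$. Consequently $\hJ(u_\xi)$ varies by at most $C\gamma\ell$ along a path of length $\ell$ in $\Sigma_\gamma$.
\end{lemma}

\begin{proof}
(i) Since $u=P(u+\lambda/\alpha)$ for every $\lambda\in N(u)$, we have $\|u-P(p(u)/\alpha)\|\le\gamma/\alpha$. Thus $w=(y(u),p(u))$ solves $Lw=f(w)+e$ with $\|e\|\le\gamma/\alpha$. For $\xi=\Pi w$ this gives $w=\xi+B(f(w)+e)$, whence $\|w-w_\xi\|_X\le C\gamma$. Finally, $g(\xi)=\Pi(e+f(w)-f(w_\xi))$.

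(ii) By (\ref{sys}) and the monotonicity of $d$, the difference $y_\xi-y(u_\xi)$ solves a linear equation with a nonnegative potential and a right side of norm $O(|g(\xi)|)$. The same then holds for $p_\xi-p(u_\xi)$, by the monotonicity of $\vartheta$. Since $p_\xi-\alpha u_\xi\in N(u_\xi)$, we have $\res(u_\xi)\le\|p_\xi-p(u_\xi)\|$.

(iii) For $\lambda\in N(u)$ we have $\hJ(u')-\hJ(u)\ge\langle\nabla\hJ(u)+\lambda,u'-u\rangle-C\|u'-u\|^2$. Exchange $u$ and $u'$ to get the first claim. For the second, use (ii) and sum over finer and finer partitions of the path.
\end{proof}

\subsection{Unique continuation and the switching set}
The next lemma is a Remez-type inequality for a system of which only one component is observed. For scalar equations, see \cite{LM}.

We use the following Carleman estimate \cite{EV,NRT}. For $x_0$ in a compact subset of $\Omega$ there are $R,C,\tau_0>0$, independent of $x_0$, and a weight with $|x-x_0|/C\le\varpi(x)\le C|x-x_0|$ on $B_R(x_0)$, such that
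\begin{equation}\label{carl}
\tau^3\int\varpi^{-1-2\tau}v^2\le C\int\varpi^{2-2\tau}|Lv|^2
\end{equation}
for all $\tau\ge\tau_0$ and all $v\in H^2$ with compact support in $B_R(x_0)\setminus\{x_0\}$.

\begin{lemma}\label{uc}
Let $K\subset\Omega$ be compact and $M\ge1$. There are $A,\mu_0>0$, depending also on $K$ and $M$, with the following property. Let $|\beta|\le M$ in $\Omega$, and let $\beta$ be $M$-Lipschitz within distance $1/M$ of $K$. Let $t>0$, and let $\eta,\pi\in H_0^1(\Omega)$ satisfy
\[
|L\eta|\le M(|\eta|+|\pi|)+t,\qquad |L\pi+\beta\eta|\le M|\pi|+t\qquad\text{in }\Omega .
\]
If $|\pi|\le t$ and $|\beta|\ge1/M$ on a set $E\subset K$ with $|E|\ge\mu$, where $0<\mu\le\mu_0$, then $\|(\eta,\pi)\|\le\mu^{-A}t$.
\end{lemma}

\begin{proof}
Put $v=(\eta,\pi)$. By homogeneity assume $\|v\|=1$ and $t\le1$. Then $v$ is bounded in $H_0^1$ and in $L^\infty$.

\emph{Step 1: order of vanishing.} Center all balls at $x_0\in K$. Multiply $v$ by a cutoff that vanishes on $B_{\rho/4}$ and outside $B_{3R/4}$, and equals $1$ on $B_{R/2}\setminus B_{\rho/2}$. Apply (\ref{carl}) to both components and add. For large $\tau$ the zero-order terms are absorbed, and Caccioppoli's inequality bounds the commutators. Fix $R'$ so that the weight on $B_{R'}$ is at most half its minimum on $B_R\setminus B_{R/2}$. For $\rho<R'$ we obtain
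\begin{equation}\label{three}
\|v\|_{L^2(B_{R'})}\le C2^{-\tau}+C_\tau\rho^{-\tau-2}\big(\|v\|_{L^2(B_\rho)}+t\big),
\end{equation}
with $C$ independent of $\tau$.

We also have $\|v\|_{L^2(B_{R'})}+t\ge c$. Otherwise Rellich's theorem gives a limit $v$ with $\|v\|=1$ and $|Lv|\le C|v|$ that vanishes on a ball. The argument for (\ref{three}) applies to this limit with $t=0$, on every compact subset of $\Omega$. Letting $\tau\to\infty$ and using connectedness yields $v=0$, a contradiction.

Now fix $\tau$ large in (\ref{three}). It follows that $\|v\|_{L^2(B_\rho)}+t\ge c\rho^{\tau+2}$. Hence there is $A_1$ such that, for small $\rho$,
\begin{equation}\label{order}
\rho^{A_1}\le H(\rho):=\sup_{B_\rho}\big(|\pi|+\rho^2|\eta|\big)\le C\qquad\text{if }t\le\rho^{A_1}.
\end{equation}

\emph{Step 2: a good ball.} There is $x_0\in E$ with $|E\cap B_\rho(x_0)|\ge c\mu\rho^n$ for all $\rho\le1$. Indeed, if $c$ is small and no such point exists, a Besicovitch cover gives $|E|<\mu$.

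Let $s$ be small and suppose $t\le s^{2A_1+1}$. Then $H(s)/H(s^2)\le Cs^{-2A_1}$ by (\ref{order}). Therefore some $\rho\in[s^2,s]$ satisfies $H(4\rho)\le4^{2A_1+1}H(\rho)$. The functions
\[
\tilde\pi(x)=\pi(x_0+\rho x)/H(\rho),\qquad \tilde\eta(x)=\rho^2\eta(x_0+\rho x)/H(\rho)
\]
are bounded on $B_4(0)$, and hence in $H^2(B_3(0))$, independently of $s$. Put $L_0=-\sum a_{ij}(x_0)\partial_i\partial_j$. Both $L_0\tilde\eta$ and $L_0\tilde\pi+\beta(x_0)\tilde\eta$ are $O(\rho)$ in $L^2(B_3(0))$. Solving two Dirichlet problems gives $(\bar\eta,\bar\pi)$ within $C\rho$ of $(\tilde\eta,\tilde\pi)$ in $L^\infty(B_3(0))$, with
\[
L_0\bar\eta=0,\qquad L_0\bar\pi+\beta(x_0)\bar\eta=0,\qquad \sup_{B_1(0)}(|\bar\eta|+|\bar\pi|)\ge1/2 .
\]

\emph{Step 3: sublevel sets.} The uniformly bounded solutions of these systems, with $1/M\le|\beta(x_0)|\le M$, form a compact family in $C^\infty_{\rm loc}(B_3(0))$. Each $\bar\pi$ is analytic. It is not identically zero, because $\beta(x_0)\ne0$. So there are $q\ge1$ and $c$, independent of $s$, such that at every point of $\bar B_1(0)$ some derivative of $\bar\pi$ of order at most $q$ has modulus at least $c$. The one-dimensional sublevel estimate, applied along lines in small balls, gives
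\[
|\{x\in B_1(0):|\bar\pi(x)|\le\lambda\}|\le C\lambda^{1/q}.
\]
On the rescaled set $E\cap B_\rho(x_0)$ we have $|\bar\pi|\le C\rho+t/H(\rho)\le Cs$. Thus $\mu\le Cs^{1/q}$. This is false for $s=\mu^{2q}$ and small $\mu$. Hence $t>\mu^{2q(2A_1+1)}$.
\end{proof}

The functions $p_\xi$, $\xi\in\Sigma_1$, are equicontinuous and vanish on $\partial\Omega$. Since $ab\neq0$, we can fix a compact $K\subset\Omega$ such that
\begin{equation}\label{K}
|p_\xi|\le\tfrac\alpha2\min\{|a|,|b|\}\quad\text{on }\Omega\setminus K,\qquad \xi\in\Sigma_1 .
\end{equation}
Define $E_t(\xi)=\{x\in\Omega:\dist(p_\xi(x),\{\alpha a,\alpha b\})\le t\}$. From now on
\[
\mu=\gamma^\kappa,\qquad 0<\kappa\le1/4,
\]
and $\gamma$ is small, depending on $\kappa$. We call a ball $B_{\mu t}(\xi_0)\subset V$ \emph{regular} if $\xi_0\in\Sigma_\gamma$, $\gamma\le t\le\mu^2$ and $|E_t(\xi_0)|<\mu$.

\begin{lemma}\label{cover}
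The set $\Sigma_\gamma$ is covered by at most $\mu^{-A_2}$ balls with centers in $\Sigma_\gamma$, each of which is regular or has radius $\gamma$. The exponent $A_2$ does not depend on $\kappa$.
\end{lemma}

\begin{proof}
The family $w_\xi$, $\xi\in\Sigma_1$, is compact in $C^1_{\rm loc}(\Omega)$. By Assumption~\ref{ass}(ii) there is $c_1>0$ such that, for $\xi\in\Sigma_\gamma$, each point of $E_{c_1}(\xi)$ lies in $K$ and satisfies
\[
|\nabla p_\xi|\ge c_1\qquad\text{or}\qquad|1+p_\xi d''(y_\xi)|\ge c_1 .
\]
The points of $E_t(\xi)$ of the first kind have measure $O(t)$.

Let $\gamma\le t\le\mu^2$ and $D_t=\{\xi\in\Sigma_\gamma:|E_t(\xi)|\ge\mu\}$. For $\xi\in D_t$ there are a bound $o(\xi)\in\{a,b\}$ and a set $E'(\xi)$ of measure at least $\mu/4$ on which $|p_\xi-\alpha o(\xi)|\le t$ and the second alternative holds. Split $D_t$ into $O(1)$ classes of small fixed diameter on which $o(\xi)$ is constant.

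For $\xi,\xi'$ in one class put $(\eta,\pi)=w_\xi-w_{\xi'}$. By (\ref{sys}), this pair satisfies the differential inequalities of Lemma~\ref{uc}, with $Ct$ in place of $t$ and
\[
\beta=1+p_{\xi'}\int_0^1d''(y_{\xi'}+s\eta)\,ds .
\]
On $E'(\xi)\cap E'(\xi')$ we have $|\pi|\le2t$ and $|\beta|\ge c_1/2$. Also $|\xi-\xi'|\le\|(\eta,\pi)\|$. So $|\xi-\xi'|>C\mu^{-3A}t$ implies $|E'(\xi)\cap E'(\xi')|<\mu^3$. A class cannot contain $j=\lceil8|\Omega|/\mu\rceil$ points separated in this way, since the union of their sets would have measure at least $j\mu/4-j^2\mu^3>|\Omega|$. Thus $D_t$ is covered by $C/\mu$ balls of radius $C\mu^{-3A}t$.

Let $t_i=2^{-i}\mu^2$, and let $i_*$ be the last index with $t_i\ge\gamma$. Choose maximal $\mu t_i$-separated subsets of $\Sigma_\gamma\setminus D_{t_0}$ for $i=0$, and of $D_{t_{i-1}}\setminus D_{t_i}$ for $1\le i\le i_*$. Their points are centers of regular balls. Cover $D_{t_{i_*}}$ by a maximal $\gamma$-separated subset. Each of these $O(\log(1/\gamma))$ subsets has at most $C\mu^{-1-(3A+3)m}$ points.
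\end{proof}

\subsection{Semialgebraic approximation}
A semialgebraic set has \emph{size} at most $D$ if it is described by the signs of at most $D$ polynomials of degree at most $D$. The size of a function is that of its graph. A \emph{piecewise polynomial} of size at most $D$ is a function that agrees with a polynomial of degree at most $D$ on each sign set of such a family. We always take $D\ge2$.

The following facts hold when the number of variables is fixed, with exponents depending only on that number \cite[Chs.~5, 11, 14]{BPR}. There are $D^{O(1)}$ sign sets. Quantifier elimination raises the size to at most $D^{O(1)}$. There is a cylindrical decomposition into $D^{O(1)}$ cells of size $D^{O(1)}$ on which all signs are constant. In particular, sums of $D$ piecewise polynomials of size $D$ are piecewise polynomials of size $D^{O(1)}$, and so are products, maxima and compositions of boundedly many of them.

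The next lemma uses the subdivision by signs of derivatives that is familiar from smooth parametrization \cite{Y14}. Related polynomial bounds appear in \cite{BN}.

\begin{lemma}\label{semi}
Fix $s,s'\ge0$. Let $\varphi:[0,1]^{s+s'}\to[-1,1]$ be semialgebraic of size at most $D$, and let $q\ge2$ be an integer. Then $x\mapsto\int_{[0,1]^{s'}}\varphi(x,t)\,dt$ is within $2^{-q}$ in $L^1([0,1]^s)$ of a piecewise polynomial of size $(Dq)^{O(1)}$ with values in $[-1,1]$. For $s'=0$ the statement concerns $\varphi$ itself.
\end{lemma}

\begin{proof}
Let $t$ denote only the last variable, $x$ the others, and $\nu=q+3$. Take the polynomials in $(x,t,v)$ that describe the graph, together with all their $v$-derivatives. A point of the graph is isolated in its $v$-fibre, so one of these polynomials satisfies $H=0\ne H_v$ there. Implicit differentiation gives $\partial_t^{\nu+1}v=H^\sharp/H_v^{2\nu+1}$, where $H^\sharp$ is a polynomial of degree at most $2(\nu+1)D$.

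Take a cylindrical decomposition for all $H$ and $H^\sharp$. It yields $J=(Dq)^{O(1)}$ pairs of functions $t_j(x),\lambda_j(x)\in[0,1]$ of size $(Dq)^{O(1)}$ with the following properties. For each $x$ the intervals $(t_j,t_j+\lambda_j)$, some possibly empty, are disjoint and cover $[0,1]$ up to a finite set. On each of them $\varphi(x,\cdot)$ is analytic and has a monotone $\nu$th derivative.

Suppose $|\phi|\le1$ on $(0,1)$ and $\phi^{(\nu)}$ is monotone. At distance $\rho$ from $\{0,1\}$ we then have $|\phi^{(\nu)}|\le(2\nu/\rho)^\nu$. To see this, take a $\nu$th difference on the side where $|\phi^{(\nu)}|$ increases. Split $[2^{-\nu},1-2^{-\nu}]$ into $O(\nu)$ intervals, each of length at most $1/12$ of its distance to $\{0,1\}$. Interpolation at $\nu$ equidistant points in each interval has error at most $(e/6)^\nu\le2^{-\nu}$.

Let $\theta_i$ be these nodes and $\ell_i$ the Lagrange functions, extended by zero. Their suprema and total variations are at most $2^{\nu^{O(1)}}$. With $c_{ij}(x)=\varphi(x,t_j+\theta_i\lambda_j)$, and with empty intervals omitted, we obtain
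\begin{equation}\label{interp}
\int_0^1\Big|\varphi(x,t)-\sum_{i,j}c_{ij}(x)\,\ell_i\Big(\frac{t-t_j(x)}{\lambda_j(x)}\Big)\Big|\,dt\le3\cdot2^{-\nu}.
\end{equation}

We prove the case $s'=0$ by induction on $s$; the case $s=0$ is trivial. Put $\lambda_*=2^{-\nu}/J$ and set $c_{ij}=0$ where $\lambda_j<\lambda_*$. This adds at most $2^{-\nu}$ to the error. With $k_j=\lambda_*/\max\{\lambda_j,\lambda_*\}$, each term becomes $c_{ij}\ell_i((t-t_j)k_j/\lambda_*)$. Since $\ell_i$ has bounded variation, this is a Lipschitz function of $(c_{ij},t_j,k_j)\in[-1,1]^2\times[\lambda_*,1]$ with values in $L^1(dt)$. Its Lipschitz constant is at most $2^{(Dq)^{O(1)}}$. Replace the three functions of $x$ by the approximations from the induction hypothesis, with precision parameter $(Dq)^{O(1)}$, clipped to their ranges. Summing and clipping gives the claim.

For $s'=1$, integrating in (\ref{interp}) gives the approximation $\sum_{i,j}(\int\ell_i)\lambda_jc_{ij}$. Apply the case $s'=0$ to each $\lambda_jc_{ij}$, then sum and clip. Larger $s'$ follows by repetition.
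\end{proof}

Consider functions on a fixed cube that depend on $\gamma$ and possibly on other parameters. We call such a family \emph{tame} if it is bounded by $\gamma^{-O(1)}$ and, for every fixed $k$, it is within $\gamma^k$ in $L^1$ of piecewise polynomials of size $\gamma^{-o(1)}$. All bounds are to be uniform in the other parameters. A bounded number of sums and products preserves tameness. By Lemma~\ref{semi}, so does integration over some of the variables.

\subsection{A piecewise polynomial model on regular balls}

\begin{proposition}\label{model}
There is $A_3$, depending only on $m$ and $n$, such that the following holds for every fixed $\kappa,k$ and all small $\gamma$. For each regular ball $B_{\mu t}(\xi_0)$ there is a piecewise polynomial map $\tilde g$ of size at most $\mu^{-A_3}$ with $|g-\tilde g|\le\gamma$ on $B_{2\mu t}(\xi_0)$, outside a set of measure at most $\gamma^k$.
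\end{proposition}

\begin{proof}
Put $J=\lceil8/\kappa\rceil$, and let $r$ be a power of $2$ with $\mu^{1/J}/2<r\le\mu^{1/J}$. Fix a finite union $\omega\subset\Omega$ of closed dyadic cubes with $K$ in its interior. Throughout the proof $\xi\in B_{2\mu t}(\xi_0)$.

\emph{Step 1: near and far fields.} We split the Green function $G$ of $L$, as is done in fast summation methods. Let $\chi$ be a smooth even cutoff, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. Let $S_1$ have the kernel $G(x,x')\chi((x'-x)/r)$, and put $F=B-S_1$.

The functions $G(x,\cdot)$ are bounded in $L^{7/3}(\Omega)$. H\"older's inequality gives $\|S_1\|_{Y\to X}\le Cr^{1/7}$. For small $\gamma$ we therefore have $\Lambda\|S_1\|\le1/8$ and $\Lambda\|F\|\le1/4$. For $x$ in a compact subset of $\Omega$, all $x'\in\Omega$ and all multi-indices $\iota,\jmath$,
\begin{align}
|\partial_x^\iota F(x,x')|+|\partial_x^\iota F(x',x)|&\le C_\iota r^{-n-|\iota|},\label{far}\\
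|\partial_x^\iota\partial_\zeta^\jmath[G(x,x+\zeta)\chi(\zeta/r)]|&\le C_{\iota\jmath}|\zeta|^{1-n-|\jmath|}.\label{near}
\end{align}
Estimate (\ref{far}) follows from symmetry and interior estimates. For (\ref{near}), note that $G$ differs locally by a smooth function from the kernel of a pseudodifferential parametrix, because $L_x+L_{x'}$ is elliptic. The parametrix has order $-2\le-1$, so the kernel estimate of \cite[Ch.~VI, \S4]{St} applies.

Let $Q$ be the orthogonal projection in $Y$ that is the identity outside $\omega$, and that projects onto polynomials of a fixed degree on each dyadic cube of side $r^2$ in $\omega$. By (\ref{far}) and the interior smoothness of the eigenfunctions, a degree depending on $\kappa$ ensures
\[
\|F(I-Q)\|_{Y\to X}+\|\Pi(I-Q)\|\le\gamma^2 .
\]
For $\psi\in Y$ define $W=W(\xi,\psi)$ and $\Theta$ by
\begin{equation}\label{W}
W=\xi+F\psi+S_1f(W),\qquad \Theta(\xi,\psi)=Qf(W).
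\end{equation}
The map $\Theta(\xi,\cdot)$ has Lipschitz constant at most $2/7$. Its fixed point $\psi_\xi$ is Lipschitz in $\xi$. Comparison with the equation for $w_\xi$ gives
\begin{equation}\label{compare}
\|W(\xi,\psi_\xi)-w_\xi\|_X+|g(\xi)-L\xi+\Pi\psi_\xi|\le C\gamma^2 .
\end{equation}

\emph{Step 2: Newton iteration.} Call $(\xi,\psi)$ \emph{admissible} if $\|\psi-\psi_\xi\|\le\mu^{1/2}t$. For such pairs $\|W-w_{\xi_0}\|_X\le t$. Let $\mathcal M:X\to Y$ be multiplication by the Jacobian of $f$ at $w_{\xi_0}$, with $P'=0$ at $a$ and $b$. Outside $E_t(\xi_0)$, a change of $p_{\xi_0}$ by at most $t$ crosses no kink. Hence $f-\mathcal M$ has Lipschitz constant at most $C(t+|E_t(\xi_0)|^{1/2})\le C\mu^{1/2}$ on the $X$-ball of radius $t$ about $w_{\xi_0}$.

Put $\Theta_0=Q\mathcal M(I-S_1\mathcal M)^{-1}F$, so that $\|\Theta_0\|\le2/7$. Subtracting two instances of (\ref{W}) gives, for admissible pairs,
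\[
\|\Theta(\xi,\psi)-\psi_\xi-\Theta_0(\psi-\psi_\xi)\|\le C\mu^{1/2}\|\psi-\psi_\xi\| .
\]
If $\|\tilde\Theta-\Theta(\xi,\psi)\|\le\gamma^2$, the update
\begin{equation}\label{newton}
\psi^+=\psi+(I-\Theta_0)^{-1}(\tilde\Theta-\psi)
\end{equation}
therefore satisfies $\|\psi^+-\psi_\xi\|\le\mu^{1/4}\|\psi-\psi_\xi\|+C\gamma^2$. Start from the constant $\psi^0=\psi_{\xi_0}$. All iterates are then admissible, and $\|\psi^J-\psi_\xi\|\le C\gamma^2$.

\emph{Step 3: the complexity of one update.} Let $\psi(\xi)$ be a polynomial of degree $\gamma^{-o(1)}$ with coefficients in $Y$, and fix $k'$. We construct $\tilde\Theta(\xi)$ with two properties. It is a polynomial on each sign set of at most $r^{-2n}\gamma^{-o(1)}$ polynomials, and all degrees are $\gamma^{-o(1)}$. It is within $\gamma^2$ of $\Theta(\xi,\psi(\xi))$ whenever the pair is admissible, except on a set of measure $\gamma^{k'}$.

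Consider first $\Omega\setminus\omega$. Replace $P$ by the affine function that agrees with it near $0$, and denote the resulting maps by $f^o$ and $W^o$. By (\ref{K}), $f(W)=f^o(W)$ outside $K$. The kernel of $S_1$ has range $r$. So the supremum of $|W-W^o|$ outside the $ir$-neighbourhood of $K$ is at most $C8^{-i}$, and it is at most $\gamma^3$ outside $\omega$. By the implicit function theorem, $(\xi,\psi)\mapsto f^o(W^o)$ is smooth, with derivative bounds independent of $\gamma$. Admissible pairs lie within $\mu$ of $(\xi_0,\psi_{\xi_0})$. The Taylor polynomial of degree $\lceil3/\kappa\rceil$ at this point, evaluated at $(\xi,\psi(\xi))$, defines $\tilde\Theta$ outside $\omega$.

Next consider $\omega$. The set $U$ of those $\xi$ with $\|\psi(\xi)-\psi_{\xi_0}\|\le1$ has size $\gamma^{-o(1)}$, and it contains all $\xi$ that give admissible pairs. Call a function of $(x,\xi)$ \emph{locally tame} if its products with $1_T(x)1_U(\xi)$ are tame, uniformly over the dyadic cubes $T$ of side $r$ in any fixed compact subset of $\Omega$. We make three observations.

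(a) The function $\xi+F\psi(\xi)$ is locally tame. Divide $T$ into cubes of side about $r\gamma^\nu$ and expand in $x$ to order $q$. The coefficients are polynomials in $\xi$. By (\ref{far}), the error on $U$ is at most $C_qr^{-n}\gamma^{\nu q}$. Here $\nu>0$ may be arbitrarily small, with $q$ chosen afterwards.

(b) The map $f$ preserves local tameness of uniformly bounded functions. Indeed, $f$ is Lipschitz and $P$ is piecewise linear. The other terms are smooth in $(x,y,p)$ on compact sets, so they are uniformly approximated as in (a).

(c) If $v$ is locally tame and uniformly bounded on compact subsets, then $S_1v$ is locally tame. By (\ref{near}), discarding $|\zeta|<\gamma^q$ from the kernel costs $O(\gamma^q)$, for any fixed $q$. There remain $O(\log(1/\gamma))$ shells $|\zeta|\approx2^{-i}$. On each shell, expand the kernel on boxes of side about $\gamma^\nu$ in $x$ and $2^{-i}\gamma^\nu$ in $\zeta$. By (\ref{near}), the truncated kernel is tame. Only $3^n$ cubes of side $r$ contribute to $S_1v$ on $T$, so Lemma~\ref{semi} applies.

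Picard iteration for (\ref{W}) contracts by the factor $Cr^{1/7}$. It reaches any fixed power of $\gamma$ in a number of steps independent of $\gamma$. Hence $W$ and $f(W)$ are locally tame. On $\omega$, the function $Qf(W)$ has $O(r^{-2n})$ coefficients in an orthonormal basis of local polynomials. Each is an integral over part of one cube $T$, so it is a tame function of $\xi$ on $U$. Approximate these coefficients in $L^1$ to a sufficiently high power of $\gamma$. Markov's inequality completes the construction of $\tilde\Theta$.

\emph{Step 4: counting pieces.} Apply Step~3 and (\ref{newton}) separately to the polynomial on each piece of $\psi^i$, for $i=0,\dots,J-1$. The degrees remain $\gamma^{-o(1)}$, and so are at most $1/r$. Each update splits a piece into at most $r^{-C}$ pieces, where $C$ depends only on $m$ and $n$. The total number of pieces and defining polynomials is at most $r^{-C'J}\le\mu^{-C'-1}$, with $C'$ of the same kind. Choose $k'$ so large that all exceptional sets together have measure at most $\gamma^k$. By (\ref{compare}), $\tilde g(\xi)=L\xi-\Pi\psi^J(\xi)$ has the required properties.
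\end{proof}

\subsection{The main theorems}

\begin{theorem}\label{sard}
Suppose that Assumption~\ref{ass} holds. For every $\delta>0$ there is $C_\delta$ such that, for all $\gamma\in(0,1]$, the set
\[
\{\hJ(u):u\in U_{ad},\ \res(u)\le\gamma\}
\]
can be covered by at most $C_\delta\gamma^{-\delta}$ intervals of length $\gamma$. In particular, the stationary values of {\rm(\ref{P})} form a set of box dimension zero.
\end{theorem}

\begin{proof}
Since $\hJ$ is bounded on $U_{ad}$, we may assume that $\gamma$ is small. By Lemma~\ref{red}, after rescaling $\gamma$ by a constant, it suffices to cover the values $\hJ(u_\xi)$ for $\xi\in\Sigma_\gamma$. Use the cover of Lemma~\ref{cover}. A ball of radius $\gamma$ contributes $O(1)$ intervals. In the rest of the proof, the exponents $O(1)$ depend only on $m$ and $n$.

Let $B_{\mu t}(\xi_0)$ be regular. Put $\varrho=\gamma^{2m+2}$ and take $\tilde g$ from Proposition~\ref{model} with $k=m(2m+2)+1$. Define
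\[
Z_0=\{\xi\in B_{2\mu t}(\xi_0):|\tilde g(\xi)|\le3\gamma\},\qquad Z=\{\xi:B_\varrho(\xi)\subset Z_0\}.
\]
Both sets have size $\mu^{-O(1)}$. The exceptional set contains no ball of radius $\varrho$, and $g$ is Lipschitz. Hence $Z\subset\Sigma_{5\gamma}$.

Conversely, every $\xi\in\Sigma_\gamma\cap B_{\mu t}(\xi_0)$ lies within $\gamma^2$ of $Z$. To prove this we use Wongkew's theorem \cite{Wo}: within a unit ball, the $\varrho$-neighbourhood of the zero set of a nonzero polynomial of degree $D\le1/\varrho$ has volume at most $CD\varrho$. For small $\kappa$, the product of the nonzero polynomials defining $Z_0$ has degree at most $1/\gamma$. The corresponding volume is $O(\gamma^{2m+1})$. So $B_{\gamma^2}(\xi)$ contains a nonexceptional point $\xi'$ outside this neighbourhood. Then $\xi'\in Z_0$, all signs are constant on $B_\varrho(\xi')$, and $\xi'\in Z$.

Decompose $Z$ into $\mu^{-O(1)}$ cylindrical cells. Each bounded cell is the image of an open cube under a homeomorphism of size $\mu^{-O(1)}$, obtained by rescaling the successive fibres affinely. The image of a segment is a path whose coordinates take almost every value at most $\mu^{-O(1)}$ times. Any two points of a cell are thus joined within it by a path of length $\mu^{-O(1)}$. By Lemma~\ref{red}(iii), $\hJ(u_\xi)$ varies by at most $\gamma\mu^{-O(1)}$ on the cell and its $\gamma^2$-neighbourhood.

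Altogether $\mu^{-A_2-O(1)}$ intervals of length $\gamma$ suffice. This exponent is independent of $\kappa$, and $\mu=\gamma^\kappa$. Choosing $\kappa$ small proves the theorem.
\end{proof}

We now return to the original nonlinearity $d$ and to Algorithm~\ref{alg}. For $k\ge1$ put
\[
s_k=\|z^k-z^{k-1}\|,\quad r_k=\|u^k-z^k\|,\quad \rho_k^2=s_k^2+r_k^2,\quad
\mathcal E_k=\frac{\hJ(z^k)}\sigma+0.3s_k^2+0.02r_k^2 .
\]
These sequences are bounded. Constants may now depend on $\sigma$.

\begin{lemma}\label{descent}
Let $\bar\epsilon_k=(\epsilon_k+\epsilon_{k+1})/\sigma$. For $k\ge1$,
\[
\mathcal E_{k+1}\le\mathcal E_k-\frac{\rho_k^2}{100}+2\bar\epsilon_k^2,\qquad
R_k^{1/2}+\res(z^k)\le C(\rho_k+\epsilon_k).
\]
\end{lemma}

\begin{proof}
The three steps of the algorithm give
\begin{equation}\label{lam}
\lambda^k=e^k-\nabla\hJ(u^k)-\sigma(z^k-z^{k-1})\in N(z^k),
\end{equation}
which proves the second estimate. Subtracting consecutive instances of (\ref{lam}) gives
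\[
r_{k+1}\le s_{k+1}+s_k+0.01(r_{k+1}+s_{k+1}+r_k)+\bar\epsilon_k ,
\]
and therefore
\begin{equation}\label{rk}
r_{k+1}^2\le5(s_{k+1}^2+s_k^2+\bar\epsilon_k^2)+r_k^2/4 .
\end{equation}
Since $\langle\lambda^{k+1},z^{k+1}-z^k\rangle\ge0$, expansion of $\hJ$ about $z^{k+1}$ yields
\[
\frac{\hJ(z^{k+1})-\hJ(z^k)}\sigma\le-0.995s_{k+1}^2+(0.01r_{k+1}+\bar\epsilon_k)s_{k+1}
\le-0.74s_{k+1}^2+0.005r_{k+1}^2+\bar\epsilon_k^2 .
\]
Adding $0.04$ times (\ref{rk}) gives the first estimate.
\end{proof}

\begin{theorem}\label{rate}
Suppose that Assumption~\ref{ass} holds, and run Algorithm~\ref{alg} with $\sigma\ge\sigma_0$.

{\rm(i)} For every $\delta>0$ there is $C_\delta$, independent of $z^0$ and of the tolerances, such that
\[
\min_{k/2\le i\le k}\big(R_i+\res(z^i)^2\big)\le C_\delta\Big(k^{-2+\delta}+\sup_{i\ge k/2}\epsilon_i^2\Big),\qquad k\ge2 .
\]
In the setting of Section~\ref{fe}, the rate is $O(k^{-2+\delta})$ whenever $h_k+\zeta_k=O(1/k)$.

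{\rm(ii)} If $\epsilon_k\to0$, then $R_k\to0$ and $\hJ(z^k)$ converges. The $L^2$ distance from $z^k$ to the set of stationary controls also tends to zero.
\end{theorem}

\begin{proof}
By Theorem~\ref{sard} and Lemma~\ref{descent}, for each $\gamma$ in a bounded range there is a union $I_\gamma$ of at most $C_\delta\gamma^{-\delta}$ intervals of length $\gamma$ such that
\[
\rho_k\le\gamma\ \text{ and }\ \epsilon_k\le\gamma\quad\Longrightarrow\quad\mathcal E_k\in I_\gamma .
\]

(i) Let $\rho_*=\min_{k/2\le i\le k}\rho_i$. If $\rho_*\le C\sup_{i\ge k/2}\epsilon_i$ with a large fixed $C$, the claim follows from Lemma~\ref{descent}. Otherwise $\mathcal E_{i+1}\le\mathcal E_i-\rho_i^2/200$ throughout this range of indices. The indices with $\gamma/2<\rho_i\le\gamma$ then give points of $I_\gamma$ that are at least $\gamma^2/800$ apart. There are at most $C_\delta\gamma^{-1-\delta}$ such points. Summing over dyadic $\gamma\ge\rho_*$ gives $k/2\le C_\delta\rho_*^{-1-\delta}$. Hence $\rho_*^2\le C_\delta k^{-2+2\delta}$, and $\delta$ was arbitrary.

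(ii) We use the Sard property as in stochastic approximation \cite{BHS}. Fix $\gamma\in(0,1]$. For large $k$, the inequality $\mathcal E_{k+1}>\mathcal E_k$ implies $\rho_k\le\gamma$ and $\mathcal E_{k+1}\le\mathcal E_k+\gamma$. Each level strictly between $\liminf\mathcal E_k$ and $\limsup\mathcal E_k$ is crossed upwards infinitely often, so it lies in $I_\gamma+[0,\gamma]$. For $\delta=1/2$ this set has measure $O(\gamma^{1/2})$. Letting $\gamma\to0$ shows that $\mathcal E_k$ converges. Lemma~\ref{descent} now gives $\rho_k\to0$, $R_k\to0$ and $\res(z^k)\to0$. The last assertion follows from Lemma~\ref{red} and the compactness of $\Sigma_1$.
\end{proof}

\begin{remark}\rm
The counting argument applies to other methods. Under Assumption~\ref{ass}, suppose that feasible iterates satisfy $\hJ(u^{k+1})\le\hJ(u^k)-c\res(u^{k+1})^q$ with $q>1$. Then only $O(\epsilon^{1-q-\delta})$ of them have $\res\ge\epsilon$, whereas summation of the decreases gives $O(\epsilon^{-q})$. The projected gradient method with a small fixed step has $q=2$.
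\end{remark}

\section{An example}
The exponent in Theorem~\ref{rate} cannot be increased, even with exact subproblem solves and inactive bounds.

\begin{proposition}
For each integer $j\ge4$ there is an instance of {\rm(\ref{P})} satisfying Assumption~\ref{ass} with the following property. For every $\sigma\ge\sigma_0$, Algorithm~\ref{alg} with $\epsilon_k=0$ and a suitable $z^0$ gives $\min_{1\le i\le k}R_i\ge ck^{-2-2/(j-2)}$.
\end{proposition}

\begin{proof}
Let $\Omega$ be the unit ball, $L=-\Delta$ and $\mathcal A=L+1$. Let $\phi>0$ be the first Dirichlet eigenfunction. Set
\[
y_d=\mathcal A\phi,\qquad y_r=-\phi/\alpha,\qquad d(y)=y+\chi(y)\sum_{i=2}^j\frac{d_iy^i}{i!}.
\]
Here $\chi=1$ near $0$. Once the $d_i$ are fixed, we take this cutoff so narrow that $d'>0$. The control $\bar u=\phi/\alpha$ has state $0$ and adjoint state $\phi$. Thus $\nabla\hJ(\bar u)=0$, and for $\eta\in H^2\cap H^1_0$,
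\[
\hJ''(\bar u)[\mathcal A\eta,\mathcal A\eta]=\alpha\|\mathcal A\eta\|^2+\|\eta\|^2+d_2\int\phi\eta^2 .
\]

Choose $-d_2/\alpha$ to be the minimum of $(\|\mathcal A\eta\|^2+\alpha^{-1}\|\eta\|^2)/\int\phi\eta^2$. When $\alpha^{-1}=0$ this eigenvalue is simple and has a positive eigenfunction, because $\phi^{1/2}\mathcal A^{-2}\phi^{1/2}$ has a positive kernel. For large $\alpha$ it is therefore still simple, with an eigenfunction $\eta$ such that $\int\phi\eta^i>0$ for $3\le i\le j$. The Hessian is then nonnegative, with kernel spanned by $v=\mathcal A\eta$; we normalize $\|v\|=1$. As a compact perturbation of $\alpha I$, the Hessian is coercive on $v^\perp$.

The implicit function theorem gives a curve $u_t=\bar u+tv+O(t^2)$ with $\langle u_t-\bar u,v\rangle=t$ and $\nabla\hJ(u_t)=\varphi(t)v$. For $i\ge3$, the coefficient of $t^{i-1}$ in $\varphi$ equals $d_i\int\phi\eta^i/(i-1)!$ plus a function of $d_2,\dots,d_{i-1}$. Choose $d_3,\dots,d_j$ successively so that $\varphi(t)=t^{j-1}+O(t^j)$.

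Take $a=-b$. Any stationary control satisfies $\alpha\|u\|^2\le\langle p,u\rangle$. Since $d(y)-d'(y)y$ is bounded, $(L+d'(y))^{-1}u=y+O(1)$ in $L^2$. Hence $0\le\langle y_d-y,y+O(1)\rangle$. This bounds $\|y\|$, and then $\|p\|_\infty$, independently of $b$. For large $b$ no stationary adjoint state reaches $\pm\alpha b$, so Assumption~\ref{ass} holds.

Near $\bar u$, define $T(z)$ as the solution $u$ of $\nabla\hJ(u)+\sigma(u-z)=0$. It is a convex combination of $z$ and $p(u)/\alpha$, so it is feasible when $z$ is. While the iterates stay near $\bar u$, we thus have $\lambda^k=0$ and $z^{k+1}=u^{k+1}=T(z^k)$.

We have $T(u_t+\varphi(t)v/\sigma)=u_t$, and $T'(\bar u)$ contracts $v^\perp$ by a factor $\theta<1$. Write $z^k=u_{t_k}+q_k$ with $q_k\perp v$. For small $t_k>0$ and $\|q_k\|\le t_k$ it follows that
\[
t_{k+1}=t_k-t_k^{j-1}/\sigma+O(t_k^j+t_k\|q_k\|),\qquad
\|q_{k+1}\|\le\theta\|q_k\|+C(t_k^j+t_k\|q_k\|).
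\]
For large $M$ and small $t_0$, the region $\{0<t\le t_0,\ \|q\|\le Mt^j\}$ is invariant. Start at the feasible point $z^0=u_{t_0}$. Then $t_k\asymp k^{-1/(j-2)}$, and
\[
R_k=\sigma^2\|z^k-z^{k-1}\|^2\ge\sigma^2(t_k-t_{k-1})^2\ge ck^{-2-2/(j-2)} .
\]
\end{proof}

\section{Conclusion}
Under Assumption~\ref{ass}, problem (\ref{P}) satisfies the same quantitative Sard estimate as a smooth function of finitely many variables on a compact set. For multi-level ADMM with unit step length, a large penalty parameter and errors $O(1/k)$, this lowers the iteration bound from $O(\epsilon^{-2})$ to $O(\epsilon^{-1-\delta})$. The constants depend on the problem and on $\delta$, and the proof does not make them explicit.

We have not proved a KL inequality or convergence of the whole sequence of controls. We also leave open the case of a zero bound, where the switching set reaches $\partial\Omega$, and whether Assumption~\ref{ass}(ii) can be removed.

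\begin{thebibliography}{99}
\bibitem{ACT} N. Arada, E. Casas, and F. Tr\"oltzsch, \emph{Error estimates for the numerical approximation of a semilinear elliptic control problem}, Comput. Optim. Appl., 23 (2002).
\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems}, Math. Program., 137 (2013).
\bibitem{BDD} L. Barbet, M. Dambrine, and A. Daniilidis, \emph{The Morse--Sard theorem for Clarke critical values}, Adv. Math., 242 (2013).
\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{BHS} M. Bena\"im, J. Hofbauer, and S. Sorin, \emph{Stochastic approximations and differential inclusions}, SIAM J. Control Optim., 44 (2005).
\bibitem{BN} G. Binyamini and D. Novikov, \emph{Complex cellular structures}, Ann. of Math., 190 (2019).
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020).
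\bibitem{CGT} C. Cartis, N. I. M. Gould, and Ph. L. Toint, \emph{On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems}, SIAM J. Optim., 20 (2010).
\bibitem{CM} E. Casas and M. Mateos, \emph{Uniform convergence of the FEM. Applications to state constrained control problems}, Comput. Appl. Math., 21 (2002).
\bibitem{CSCY} X. Chen, X. Song, Z. Chen, and B. Yu, \emph{A multi-level ADMM algorithm for elliptic PDE-constrained optimization problems}, arXiv:1908.04652, 2019.
\bibitem{EV} L. Escauriaza and S. Vessella, \emph{Optimal three cylinder inequalities for solutions to parabolic equations with Lipschitz leading coefficients}, Contemp. Math., 333 (2003).
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.
\bibitem{HLR} M. Hong, Z.-Q. Luo, and M. Razaviyayn, \emph{Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems}, SIAM J. Optim., 26 (2016).
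\bibitem{Jo} C. Josz, \emph{Global convergence of the gradient method for functions definable in o-minimal structures}, Math. Program., 202 (2023).
\bibitem{LP} G. Li and T. K. Pong, \emph{Global convergence of splitting methods for nonconvex composite optimization}, SIAM J. Optim., 25 (2015).
\bibitem{LM} A. Logunov and E. Malinnikova, \emph{Quantitative propagation of smallness for solutions of elliptic equations}, Proc. ICM 2018.
\bibitem{NRT} I. Naki\'c, C. Rose, and M. Tautenhahn, \emph{A quantitative Carleman estimate for second-order elliptic operators}, Proc. Roy. Soc. Edinburgh Sect. A, 149 (2019).
\bibitem{Si} L. Simon, \emph{Asymptotics for a class of non-linear evolution equations, with applications to geometric problems}, Ann. of Math., 118 (1983).
\bibitem{St} E. M. Stein, \emph{Harmonic Analysis}, Princeton University Press, 1993.
\bibitem{Tr} F. Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations}, AMS, 2010.
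\bibitem{Wo} R. Wongkew, \emph{Volumes of tubular neighbourhoods of real algebraic varieties}, Pacific J. Math., 159 (1993).
\bibitem{Y83} Y. Yomdin, \emph{The geometry of critical and near-critical values of differentiable mappings}, Math. Ann., 264 (1983).
\bibitem{Y05} Y. Yomdin, \emph{Semialgebraic complexity of functions}, J. Complexity, 21 (2005).
\bibitem{Y14} Y. Yomdin, \emph{Smooth parametrizations in dynamics, analysis, diophantine and computational geometry}, arXiv:1406.1719, 2014.
\end{thebibliography}

\end{document}
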